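# Learning Deterministic Finite Automata from Nearly Smallest Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Birkendorf, Böker and Simon proved that deterministic finite automata (DFAs) with $n$ states and $k$ letters are efficiently learnable from about $kn^2$ counterexamples, provided that each is the smallest one available. We weaken this assumption and lower the bound. The teacher may choose adversarially among the $r$ smallest counterexamples, and may give $b$ completely arbitrary ones. Our algorithm runs in polynomial time, knows none of $n,r,b$, and needs $O(rkn\log^2(2rkn)+b)$ counterexamples. For a fixed alphabet and $b=0$, this is subquadratic in $n$ whenever $r=o(n/\log^2 n)$. We also prove that no efficient learner tolerates a superpolynomial $r$. Hence, over a fixed alphabet with at least two letters, DFAs are learnable in polynomial time from the $r(n)$ smallest counterexamples if and only if $r(n)$ is polynomially bounded.

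## 1 Introduction

In Angluin's query model [2], a learner has to identify an unknown Boolean function from a known class. An equivalence query (EQ) submits a hypothesis. The teacher either accepts it or returns a counterexample, a point where the hypothesis is wrong. In this paper, EQs are the only queries, and targets and hypotheses are DFAs. We write $n$ for the number of states of the target and $k$ for the size of its alphabet $\Sigma$.

DFAs can be learned in polynomial time if membership queries are also available [1], but not from arbitrary counterexamples alone [3]. Ibarra and Jiang [9] found that EQs suffice if the teacher always returns the smallest counterexample, and they used $kn^3$ of them. The algorithm `REDIRECT` of Birkendorf, Böker and Simon [5] reduces this to $kn^2$. The same paper proves a lower bound of order $kn\log n$, which its journal version attains with an inefficient learner.

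These algorithms rely on the hypothesis being correct on every word below the counterexample. An error-free initial segment is also given in the work of Porat and Feldman [12] on ordered examples, and in Kosoy's work [10] on predicting automatic and other repetitive sequences. Angluin and Dohrn [4] and Braverman et al. [7] treat other teachers, namely random and "symmetric" ones. Their query bounds hold for general finite classes, but do not give polynomial-time algorithms for DFAs.

We ask how far the teacher may depart from minimality. Say that the $i$-th smallest counterexample to a hypothesis has *rank* $i$. Our results strengthen the main theorem of [5] as follows. We give a deterministic algorithm `VOTE` which needs
$$O\bigl(rkn\log^2(2rkn)+b\bigr)$$
counterexamples whenever all but $b$ of them have rank at most $r$. The model of [5] is the case $r=1$, $b=0$. The algorithm is told only $\Sigma$. Its running time is polynomial in $n,k,r,b$ and the lengths of the exceptional counterexamples. Unlike `REDIRECT`, it may use hypotheses with more than $n$ states. Conversely, we show that a superpolynomial bound on the rank rules out polynomial-time learning.

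The difficulty appears already for $r=2$. Suppose that a hypothesis sends two words $s<u$ to the same state, and that $uz$ is returned. `REDIRECT` concludes that the target separates $s$ and $u$. This conclusion is false if the teacher has skipped the counterexample $sz$. Moreover, a skipped counterexample may be any of exponentially many words, and the teacher may withhold it until everything else is correct.

We therefore use a data structure called a *voting diagram*, in which the label of $uz$ is determined by a weighted vote among the labels of many words $sz$. The voting rule is borrowed. Weighted majority with a floor on the weights is due to Littlestone and Warmuth [11], and our treatment of abstaining voters follows Blum [6] (see also [8]). Votes among earlier occurrences of a pattern are also used in [10]. Our contribution is to find reliable voters although errors are withheld, to show that they seldom have to be replaced, and to convert the vote into a small DFA.

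Throughout, "smaller" refers to the canonical ordering of $\Sigma^\star$, which compares lengths first and breaks ties lexicographically. We use the equivalences $s<u\iff sz<uz$ and $y<z\iff uy<uz$ without comment. The empty word is $\lambda$, and logarithms have base 2.

## 2 Voting Diagrams and Their Conversion into DFAs

We identify languages and DFAs with their indicator functions, and write $L$ for the target. Words $s,u$ lie in the same *Nerode class* if $L(sy)=L(uy)$ for all $y$. There are at most $n$ classes. An *error* of a function $F$ is a word $w$ with $F(w)\ne L(w)$. As in [5], a *visitor* of a state is a word that leads to it from the initial state.

**Lemma 2.1** *The $j$ smallest words accepted by an $m$-state DFA (all of them, if there are fewer) have length less than $jm$. They can be listed in time polynomial in $j,m,k$.*

**Proof.** An accepting path of length at least $jm$ contains $j$ non-overlapping loops. Deleting them one after another yields $j$ shorter accepted words. For the listing, compute for each $i<jm$ the states from which some word of length $i$ is accepted. Then enumerate the accepted words of each length by depth-first search, avoiding dead ends. •

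Fix an integer $N\ge\max\{2,k\}$. A *voting diagram* has four components:

- A nonempty prefix-closed set $R$ of at most $N$ words. The words in $R\Sigma\setminus R$ are the *leaves*. They have length at most $N$, and every word outside $R$ has a unique factorization $uz$ with $u$ a leaf.
- A finite set $E$ of *voters*, which contains $R$ and all leaves.
- A set $S$ of at most $N$ words, stored with their correct labels.
- A rational weight $\omega(u,s)\ge1$ for each leaf $u$ and each voter $s<u$.

A voter $s<u$ is *active at $(u,z)$* with respect to a function $F$ if fewer than $N$ words $y<z$ satisfy
$$uy\notin S\quad\text{and}\quad F(sy)\ne F(uy).$$
The diagram defines a function $P$ by recursion along the canonical ordering. On $S$, it takes the stored labels. On $R\setminus S$, it is $0$. For any other word $uz$, each voter $s$ that is active at $(u,z)$ with respect to $P$ casts the vote $P(sz)$ with weight $\omega(u,s)$. The heavier value becomes $P(uz)$, and ties give $0$.

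**Lemma 2.2** *If $u$ is a leaf and $uz\notin S$, then some voter $s$ active at $(u,z)$ has $P(sz)=P(uz)$.*

**Proof.** The winning value has a supporter whenever there is an active voter. We show by induction on $z$ that there always is one. The voter $\lambda$ is active at $(u,\lambda)$. In passing from $z$ to its successor, all active voters stay active if $uz\in S$. Otherwise the supporters of $P(uz)$ stay active. •

**Lemma 2.3** *Let $n,r\le N$, and let $e_1<e_2<\cdots$ be the errors of $P$. Every $e_i$ with $i\le r$ has length less than $5N^3$.*

**Proof.** We show $|e_i|<4N^3+iN$ by induction. This is clear if $e_i\in R$, and $e_i\in S$ is impossible. So let $e_i=uz$ with $u$ a leaf, and take $s$ from Lemma 2.2. If $sz$ is an error of $P$, then $sz=e_j$ for some $j<i$, and $|e_i|\le|e_j|+N$.

Otherwise $z$ belongs to $J=\{y\mid L(sy)\ne L(uy)\}$, which has a DFA with $n^2$ states. Consider the words $y<z$ in $J$. At most $N$ of them have $uy\in S$. Fewer than $N$ others have $P(sy)\ne P(uy)$, because $s$ is active. For each remaining one, $sy$ or $uy$ is an error below $e_i$, and this accounts for at most $2(r-1)$ words. Thus $z$ is among the $4N$ smallest words of $J$, and Lemma 2.1 gives $|z|<4N^3$. •

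We cannot submit $P$ to the teacher, but a DFA that agrees with $P$ for long enough serves equally well. To find one, we use the following consequence of the main theorem of [5] (it also follows from [9]): *a deterministic algorithm, `REDIRECT`, learns every $m$-state DFA from smallest counterexamples in time polynomial in $m$ and $k$.*

**Lemma 2.4** *There are a fixed polynomial $p$ and a procedure `COMPILE` that turns a voting diagram into a DFA $H$ with at most $p(N)$ states, in time polynomial in $N$ and the size of the diagram. If $n,r\le N$ and $c$ is a counterexample to $H$ of rank at most $r$, then $H(w)=P(w)$ for all $w\le c$.*

**Proof.** We first show how to find the smallest word $w$ on which a given DFA $G$ differs from $P$. For every leaf $u$ and voter $s<u$, list the $2N$ smallest words $y$ with $G(sy)\ne G(uy)$. Since $|S|\le N$, these lists determine which voters are active with respect to $G$ at any $(u,z)$. Call the resulting words $uy$, together with the words of $R\cup S$, *candidates*.

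If $w$ exists, it is a candidate. Indeed, let $w=uz\notin R\cup S$, and take $s$ from Lemma 2.2. As $G=P$ below $w$, we have $G(sz)\ne G(uz)$, and $s$ is active with respect to $G$. Hence $z$ is on the list for $(u,s)$.

Now scan the candidates in increasing order. At each one, evaluate the defining rule of $P$, using $G$ for the smaller words. The results are correct up to and including $w$. So the first mismatch with $G$ occurs at $w$, and there is no mismatch if $G=P$.

Let $p(N)$ bound the time in which `REDIRECT` submits a correct hypothesis, for targets with at most $6N^4$ states and $N$ letters. `COMPILE` simulates `REDIRECT` with target $P$ for at most $p(N)$ steps. If some hypothesis equals $P$, it is output. Otherwise the output is a hypothesis that received the largest counterexample.

Assume $n,r\le N$. Let $L'$ arise from $L$ by flipping the labels of the first $r$ errors of $P$, or of all errors if there are fewer. Attaching the prefix tree of these words to a DFA for $L$ yields a DFA for $L'$. By Lemma 2.3, it has at most $n+5rN^3\le6N^4$ states.

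If $P$ has fewer than $r$ errors, then $P=L'$, and so $H=P$. Otherwise $P$ and $L'$ agree up to and including $e_r$. Suppose that every simulated answer were a counterexample $\le e_r$. Then the simulation would also be a run with target $L'$. It would therefore submit $L'$, which has no such counterexample, a contradiction. Hence $H$ agrees with $P$ up to and including $e_r$. In particular, the counterexamples to $H$ of rank at most $r$ are $e_1,\dots,e_r$. •

## 3 The Learning Algorithm for Nearly Smallest Counterexamples

`VOTE` tries the powers of two $N=2^h\ge\max\{2,k\}$ in increasing order. For each $N$, it makes a fresh *run* of at most $N$ rounds, starting from $R=\{\lambda\}$, $E=\{\lambda\}\cup\Sigma$ and $S=\emptyset$. Every weight is 1 when it is created.

A round is shown in Table 1. The counterexample is charged to the leaf it passes through, and the weights at that leaf are adjusted. A leaf is split once it has been charged
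$$Q=32\gamma kh^2$$
times, where $\gamma$ is an absolute constant fixed below. New voters are taken from the visitors of the hypothesis.

---

**Step 1** Compute $H$ by `COMPILE` and submit it. Stop if it is accepted. Otherwise let $c$ be the counterexample.

**Step 2** If $c\notin R$, write $c=uz$ with $u$ a leaf, and do the following.

- **Step 2.1** Among the voters active at $(u,z)$ with respect to $H$, call $s$ *wrong* if $H(sz)=H(c)$, and *right* otherwise.
- **Step 2.2** If the wrong voters carry at least half of the active weight, multiply $\omega(u,s)$ by $3/2$ for each right $s$, and replace it by $\max\{1,\omega(u,s)/2\}$ for each wrong $s$.
- **Step 2.3** Charge $u$. If this is its $Q$-th charge, put $u$ into $R$ and $u\Sigma$ into $E$.

**Step 3** Put $c$ into $S$ with label $1-H(c)$.

**Step 4** For each state of $H$, put into $E$ its $N(N+1)$ smallest visitors of length at most $N$ (all of them, if there are fewer).

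---

Table 1: One round of `VOTE`

At the start of each round we have $|R|,|S|\le N$, so Section 2 applies. A round adds at most $k+p(N)N(N+1)$ voters. In Step 2.2, the factors $3/2$ and $1/2$ together do not increase the total weight at $u$. The floor at 1 and the new voters increase it by at most $|E|$ per round. Consequently there is an absolute integer $\gamma\ge1$, independent of the choice of $Q$, such that always
$$0\le\log\omega(u,s)\le\gamma h. \tag{1}$$

For the analysis, fix $r\ge1$ and put $t=20r$. Fix a run with
$$N\ge\max\{k,n,22r\}$$
in which all $N$ rounds receive a counterexample. A round is *regular* if its counterexample has rank at most $r$, and *exceptional* otherwise. A word is *early* if it is among the $2t$ smallest words of its Nerode class, and *late* otherwise.

Let $I$ be an interval of rounds that contains a regular round, and let $f$ be the largest counterexample of a regular round in $I$. Let $E^-$ be the set of voters at the start of $I$. Let $u$ be a leaf *throughout* $I$, that is, at the start of each of its rounds, and put $Y_u=\{y\mid uy\le f\}$. A *committee* for $(u,I)$ is a probability distribution $\mu$ on $\{s\in E^-\mid s<u\}$ with three properties:

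1. $\mu(s)\le1/t$ for all $s$.
2. Each $s$ in the support has $L(sy)\ne L(uy)$ for at most $2r$ words $y\in Y_u$.
3. For each $y\in Y_u$, the voters with $L(sy)\ne L(uy)$ have total mass at most $3r/t$.

Committees occur only in the analysis. The next lemma shows that the existence of one keeps the number of charges small.

**Lemma 3.1** *Suppose that $(u,I)$ has a committee, and that $u$ is charged in $x$ regular and $x'$ exceptional rounds of $I$. Then $x\le4\gamma h+4x'$.*

**Proof.** Let $\Phi=\sum_s\mu(s)\log\omega(u,s)$. By (1), $0\le\Phi\le\gamma h$. The value of $\Phi$ changes only when $u$ is charged, and an exceptional round lowers it by at most 1.

Consider a regular round with hypothesis $H$ and counterexample $c=uz$, so that $z\in Y_u$. By Lemma 2.4, $H=P$ up to and including $c$. Hence $c\notin S$, the value $H(c)$ won the vote, and Step 2.2 performs its update.

There are fewer than $r$ errors of $H$ below $c$. By Property 2, each $s$ in the support therefore has $H(sy)\ne H(uy)$ for fewer than $4r<N$ words $y<z$, and so it is active. If $s$ is wrong, then either $L(sz)\ne L(uz)$ or $sz$ is an error of $H$ below $c$. By Properties 3 and 1, the wrong voters have mass at most $3r/t+r/t=1/5$. Thus $\Phi$ grows by at least $\frac45\log\frac32-\frac15>\frac14$. Altogether, $x/4-x'\le\gamma h$. •

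The central fact is that few late leaves lack a committee. We postpone its proof to the end of this section.

**Lemma 3.2** *One can place at most $3n$ marks on the rounds, possibly several on one round, so that the following holds. If an interval $I$ contains a regular round and $\nu$ marks, then at most $6t\nu$ late words are leaves throughout $I$ and have no committee for $I$.*

**Theorem 3.3** *Let $r\ge1$ and $b\ge0$, and suppose that all but at most $b$ of the teacher's counterexamples have rank at most $r$. Then `VOTE` learns $L$ from*
$$O\bigl(rkn\log^2(2rkn)+b\bigr)$$
*counterexamples. Its running time is polynomial in $n,k,r,b$ and the maximum length of a counterexample of rank above $r$.*

**Proof.** We bound the length $N$ of the unsuccessful run fixed above. It splits at most $N/Q$ leaves, so at most $k(1+N/Q)$ words are ever leaves.

The rounds at whose start a given late word $u$ is a leaf form an interval. Partition it into at most $2h$ dyadic subintervals of $\{1,\dots,2^h\}$, called the *pieces* of $u$. As long as some piece has length above 1, contains a regular round, and admits no committee for $u$, replace it by its two halves.

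Dyadic intervals of equal length are disjoint. By Lemma 3.2, each of the $h$ lengths above 1 therefore causes at most $6t\cdot3n=360rn$ halvings, summed over all late words. The final number of pieces is at most
$$h\bigl(2k(1+N/Q)+360rn\bigr).$$
Every final piece satisfies the inequality of Lemma 3.1, since it has a committee, or has length 1, or contains no regular round. So the number of regular rounds that charge a late word is at most
$$4\gamma h^2\bigl(2k(1+N/Q)+360rn\bigr)+4b.$$

Three kinds of rounds remain. At most $b$ rounds are exceptional. At most $2tnQ=40rnQ$ rounds charge an early word. Finally, at most $1+N/Q$ regular rounds have their counterexample in $R$, because the counterexample of a regular round is not yet in $S$ and is then stored there.

By the choice of $Q$, the terms proportional to $N$ add up to $N/4+N/Q\le N/2$. We obtain
$$N\le10b+C\,rkn\log^2N \tag{2}$$
for an absolute constant $C$. If $C'$ is a sufficiently large constant, every $N\ge C'(b+rkn\log^2(2rkn))$ violates (2) and is at least $\max\{k,n,22r\}$. A run with such an $N$ must succeed. As $N$ doubles from run to run, the bound on the number of counterexamples follows.

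By Lemma 2.1, a counterexample of rank at most $r$ has length less than $rn\,p(N)$. There are $N^{O(1)}$ voters, each of length at most $N$, and each weight has $O(N)$ bits. Lemmas 2.1 and 2.4 now show that every round takes polynomial time. Here the active voters in Step 2.1 are found as in the proof of Lemma 2.4. This time bound also holds in the runs where $N$ is too small. •

Inequality (2) even allows a constant fraction of arbitrary answers. Suppose that, for every $m$, at most $m/40$ of the first $m$ counterexamples have rank above $r$. Fewer than $2N$ queries have been asked by the end of the run with parameter $N$, so (2) holds with $b\le N/20$. Hence $O(rkn\log^2(2rkn))$ counterexamples still suffice.

It remains to prove Lemma 3.2. The natural committee for a late word consists of the early words of its class, but these need not be voters. We first show that a missing word has substitutes.

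A *cell* is a nonempty set of the form $\{s\mid L(sy)=\beta(y)\text{ for all }y\in Y\}$, where $Y$ is a finite, possibly empty, initial segment of $\Sigma^\star$ and $\beta:Y\to\{0,1\}$. Cells are unions of Nerode classes, and any two are nested or disjoint. So there are fewer than $2n$ cells. If a cell $U$ contains $t+r$ words of equal length, fix such a set $A_U$ of $t+r$ words whose largest member is as small as possible. This choice does not depend on the round.

**Lemma 3.4 (Substitution Lemma)** *Consider a regular round with hypothesis $H$ and counterexample $f$, and put*
$$U(w)=\{s\mid L(sy)=H(wy)\text{ for all }y\text{ with }wy\le f\}.$$
*Suppose that $|w|\le N$ and that $w$ is not a voter after this round. Then $U=U(w)$ is a cell, $A_U$ exists, and all members of $A_U$ are smaller than $w$. At least $t$ of them are voters after this round.*

**Proof.** Call a word *clean* if it is not a prefix of any error $e\le f$ of $H$. There are at most $r$ such errors. So among words of equal length, all but at most $r$ are clean.

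By Step 4, the state visited by $w$ has $N(N+1)$ smaller visitors. At least $N$ of them have equal length, and at least $N-r\ge t+r$ of those are clean. Each such clean visitor $s$ satisfies $L(sy)=H(sy)=H(wy)$ whenever $wy\le f$. Thus $U$ contains $t+r$ words of equal length below $w$. This proves everything but the last assertion.

At least $t$ members of $A_U$ are clean. Let $s$ be one of them. Since $s<w$ and $s\in U$, we have $H(sy)=L(sy)=H(wy)$ whenever $wy\le f$. Hence $U(s)\subseteq U$. If $s$ were not a voter, the preceding paragraph, applied to $s$, would give $t+r$ words of equal length in $U$ below $s$. This contradicts the choice of $A_U$. •

Substitutes may become voters too late for a given interval. In that case, we let the leaves that need the same substitutes vote for one another.

**Proof of Lemma 3.2.** Say that a Nerode class is *open* once $t$ of its early words are voters. Say that a cell $U$ is *open* once $A_U$ exists and $t$ of its members are voters. For each class and each cell that becomes open during the run, mark the round in which this happens. Voters are never removed, so there are at most $3n$ marks.

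Fix $I$, with $f$ and $E^-$ as before. Let $H$ be the hypothesis of a regular round of $I$ with counterexample $f$. The sets $U(w)$ refer to this round. Let $T\subseteq E^-$ be the set of late words that are leaves throughout $I$. For a class $q$, let $T_q$ consist of the $t$ smallest words of $T\cap q$, or of all of them if there are fewer.

For a word in $(T\cap q)\setminus T_q$, the uniform distribution on $T_q$ is a committee. If $q$ is open at the start of $I$, the uniform distribution on $t$ of its early words in $E^-$ is a committee for every word of $T_q$. If $q$ becomes open during $I$, we assign the at most $t$ words of $T_q$ to its mark.

Every remaining class $q$ with $T_q\ne\emptyset$ has $2t$ early words, of which fewer than $t$ are voters at the end of $I$. Choose a set $X_q$ of $t$ early words of $q$ that are not voters then. They are smaller than all words of $T_q$, so they have length at most $N$, and Lemma 3.4 applies to them.

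Form a bipartite graph by joining $T_q$ completely to $X_q$, for each of these classes. All degrees are at most $t$, and each leaf in the graph has degree exactly $t$. Give the edge $(u,w)$ the *colour* $U(w)$. Call this edge *served* if there is a set $C_{u,w}\subseteq E^-$ of $t$ words below $u$ with the following property:

> Among the pairs $(s,y)\in C_{u,w}\times Y_u$ with $L(sy)\ne H(wy)$, no $s$ and no $y$ occurs more than $r$ times.

*Few edges are unserved.* Let $(u,w)$ have colour $U$. If $U$ is open at the start of $I$, then $t$ members of $A_U\cap E^-$ serve the edge, with no disagreeing pair at all. Otherwise, by Lemma 3.4, $U$ has a mark in $I$.

In the latter case, suppose that at least $2t^2$ edges $(u',w')$ of colour $U$ have $u'<u$. By the degree bound, a greedy choice finds a matching $(u_1,w_1),\dots,(u_t,w_t)$ among them. Let $y\in Y_u$. Then $wy\le f$ and $w_iy\le f$, so $H(wy)$ and $H(w_iy)$ both equal $L(sy)$ for any $s\in U$. Also $L(u_iy)=L(w_iy)$, since $u_i$ and $w_i$ lie in the same class. Therefore
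$$L(u_iy)\ne H(wy)\iff w_iy\text{ is an error of }H.$$
The words $w_i$ are distinct, and $H$ has at most $r$ errors up to $f$. Hence $\{u_1,\dots,u_t\}$ serves $(u,w)$.

Now take the largest $u$ that has an unserved edge of colour $U$. Fewer than $2t^2$ edges of this colour belong to smaller leaves, and at most $t$ belong to $u$. So at most $3t^2$ edges of colour $U$ are unserved. It follows that the number of leaves with more than $t/2$ unserved edges is at most $6t$ times the number of cells marked in $I$.

*Every other leaf in the graph has a committee.* Let $u$ have at least $t/2$ served edges. Choose one of them, $(u,w)$, uniformly at random, and then choose $s\in C_{u,w}$ uniformly. Let $\mu$ be the distribution of $s$. Property 1 holds because each $C_{u,w}$ has $t$ elements.

Let $y\in Y_u$. Since $L(uy)=L(wy)$, the inequality $L(sy)\ne L(uy)$ implies that either $L(sy)\ne H(wy)$, or $wy$ is an error of $H$ below $f$. For fixed $w$ and $s\in C_{u,w}$, each alternative holds for at most $r$ words $y$. This is Property 2. For fixed $y$, the first alternative has probability at most $r/t$, and the second has probability at most $r/(t/2)$. This is Property 3.

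Each mark in $I$ thus accounts for at most $6t$ words without a committee. •

## 4 The Lower Bound for Superpolynomial Rank

We now show that the range of ranks handled by `VOTE` in polynomial time cannot be enlarged. The proof adapts Angluin's approximate fingerprints for DFAs [3]. Her targets compare two blocks at a single position. Ours compare linear hash values of the blocks, which allows much shorter counterexamples and hence smaller ranks. We count the learner's final output as a query.

**Theorem 4.1** *Let $k\ge2$ and $a,g\ge1$, and put $d=ag$ and $\ell=2ad$. Suppose that $n\ge(\ell+1)2^g+1$ and $r\ge k^{\ell+1}$. For every deterministic learner, there are a target with at most $n$ states and a teacher using only counterexamples of rank at most $r$, such that the learner asks at least $2^d$ queries or submits a DFA with at least $2^d$ states.*

**Proof.** For a tuple $B=(B_1,\dots,B_a)$ of $g\times d$ matrices over $\mathrm{GF}(2)$, let
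$$L_B=\{x_1y_1\cdots x_ay_a\mid x_j,y_j\in\{0,1\}^d\text{ and }B_jx_j=B_jy_j\text{ for all }j\}.$$
A DFA for $L_B$ stores the position in the input and the current partial sum of $B_jx_j+B_jy_j$. Including a rejecting sink, it has at most $(\ell+1)2^g+1$ states.

To each DFA $H$ with fewer than $2^d$ states we assign a word $c(H)$ of length $\ell$. If $H$ rejects some word $x_1x_1\cdots x_ax_a$ with all $x_j\in\{0,1\}^d$, take that word. It is a counterexample for every $B$.

Otherwise choose distinct $x_j,y_j\in\{0,1\}^d$ for $j=1,\dots,a$ in turn, such that both lead to the same state of $H$ when read after $x_1x_1\cdots x_{j-1}x_{j-1}$. They exist by the pigeonhole principle. The word $c(H)=y_1x_1\cdots y_ax_a$ reaches the same state as $x_1x_1\cdots x_ax_a$, so $H$ accepts it. For uniformly random $B$, it lies in $L_B$ with probability $(2^{-g})^a=2^{-d}$.

Answer each hypothesis $H$ by $c(H)$, until $2^d-1$ answers have been given or a hypothesis with at least $2^d$ states appears. By the union bound, some $B$ makes all these answers counterexamples. Their ranks are at most $r$, since there are fewer than $k^{\ell+1}$ words of length at most $\ell$. Take $L_B$ as the target, and answer any further queries with smallest counterexamples. •

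**Corollary 4.2** *Fix an alphabet with $k\ge2$ letters and a function $r(n)\ge1$. DFAs with at most $n$ states can be learned deterministically, in time polynomial in $n$, from counterexamples of rank at most $r(n)$ if and only if $r(n)$ is bounded by a polynomial.*

**Proof.** Sufficiency is Theorem 3.3 with $b=0$. Conversely, suppose that $r(n)$ has no polynomial bound. Fix $a$ and put $g=\lfloor\frac12\log n\rfloor$, so that $\ell\le a^2\log n$. The condition on $n$ in Theorem 4.1 holds for all large $n$. The condition on $r$ holds for infinitely many $n$, because $k^{\ell+1}\le kn^{a^2\log k}$. For these $n$, the learner needs time at least $2^d\ge(\sqrt n/2)^a$. Since $a$ was arbitrary, its running time is not polynomial. •

For a fixed alphabet with $k\ge2$, constant $r$ and $b=0$, Theorem 3.3 is within a factor $O(\log n)$ of the lower bound in [5]. We leave open whether this factor can be removed when counterexamples are skipped, and whether an efficient learner can manage with a number of counterexamples that is sublinear in $r$.
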